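\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmicx}
\usepackage[hidelinks]{hyperref}
\newcommand{\inv}{^{-1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Limited-memory quasi-Newton methods with arbitrary steplengths\\ for minimizing a quadratic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ek and Forsgren have given a class of limited-memory Hessian approximations
which, under exact linesearch, minimize a strictly convex quadratic function in
the same number $r$ of iterations as the method of preconditioned conjugate
gradients. We extend their class to arbitrary nonzero steplengths. The resulting
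methods generate the Newton direction after $r$ steps, so that $r+1$ iterations
suffice. They need three stored vectors, where the closest earlier construction
needs four.

We also show that three is the least possible number. For any linesearch that
accepts an interval of steplengths, a method with one stored vector need not
terminate, and a method with two needs about $7r/6$ iterations or more in the
worst case. For two-vector methods that clear their memory at restarts, which
include all memoryless quasi-Newton methods, the lower bound improves to
$\lfloor 3r/2\rfloor-1$. Given an upper bound on the Hessian, this is attained
to within one iteration.

\medskip\noindent
\textbf{Keywords:} method of conjugate gradients, quasi-Newton method,
limited-memory method, inexact linesearch, finite termination, lower bound.
\end{abstract}

\section{Introduction}
This paper concerns the memory that a quasi-Newton method needs in order to solve
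\begin{equation}\label{eq:QP}\tag{QP}
\min_{x\in\mathbb{R}^n}\ f(x)=\frac12x^THx+c^Tx,
\end{equation}
with $H=H^T\succ0$, when the steplengths are outside its control. The point of
reference is the method of preconditioned conjugate gradients (PCG), whose number
of iterations is denoted by $r$. All statements are in exact arithmetic.

Our starting point is the main theorem of Ek and Forsgren
\cite[Theorem~4.4]{EF}. It describes limited-memory Hessian approximations whose
search directions are parallel to those of PCG, provided that every earlier
linesearch has been exact. A practical linesearch only places the steplength in an
interval. We therefore ask what it costs, in memory and in iterations, to retain
finite termination without exactness.

We first extend the theorem to arbitrary nonzero steplengths. The new class
coincides with that of \cite{EF} under exact linesearch. In general, its search
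direction is computed from three stored vectors and is the Newton direction after
$r$ steps. We then prove that no method with fewer vectors can do the same, even
with $o(r)$ additional iterations. For two-vector methods that clear their memory
at restarts, we determine the optimal number of iterations to within one.

Finite termination of limited-memory methods under exact linesearch has been
treated by Shanno \cite{Sha}, Nocedal \cite{Noc}, Kolda, O'Leary and Nazareth
\cite{KON} and recently by Bourhis et al.\ \cite{Bou}. The characterization
underlying \cite{EF} is due to Forsgren and Odland \cite{FO}. Conjugate direction
methods without exact linesearch go back to Dixon \cite{Dix} and Nazareth
\cite{Naz}, and Wei et al.\ \cite{Wei} obtain a related method from Anderson
mixing. Closest to our work is that of Ansari-\"Onnestam and Forsgren \cite{AF}.
They generate the Newton direction after $r$ arbitrary steps with a matrix that
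agrees with $H$ on a subspace of dimension at most two. Their first-order
formulation carries four vectors through each linesearch: the search direction,
the gradient, a subspace Newton step and its product with $H$. In contrast, we
carry three and show that this is optimal. We are not aware of earlier lower
bounds of this kind for arbitrary steplengths. The saving has one price. To keep
our matrices positive definite we need either an upper bound on $H$, or a
linesearch that avoids at most two steplengths per iteration.

Our construction aims each search direction at a point of an auxiliary sequence.
For a positive value of its parameter, this sequence consists of the
Radau--Lanczos iterates of Frommer, Lund, Schweitzer and Szyld \cite{FLSS}, where
the weighted inner product that we use also appears. What we add is that the
sequence can be generated from its own gradients with a single stored vector.
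Goujaud, Taylor and Dieuleveut \cite{GTD} give a recurrence of the same shape
which requires the optimal value of \eqref{eq:QP}. Ours requires no function
values.

Section~\ref{sec:BG} defines the storage model and reviews the theorem of
\cite{EF}. The auxiliary sequence is derived in Section~\ref{sec:rec} and the class
of Hessian approximations in Section~\ref{sec:arb}. Methods with fewer than three
vectors are analyzed in Section~\ref{sec:low}, and Section~\ref{sec:conc}
concludes.

\subsection{Notation}
The minimizer of \eqref{eq:QP} is $x^*$, the nullspace of a matrix $M$ is
$\mathcal N(M)$, and $\|y\|_H^2=y^THy$. Degrees of polynomials refer to the
variable $\lambda$.

\section{Background}\label{sec:BG}
We first specify the methods under study and how their storage is counted, and
then collect what is needed about PCG.

\subsection{Background on limited-memory methods}
All methods have the form of Algorithm~\ref{alg} and see $H$ only through
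gradients. In a quasi-Newton method the direction solves $B_kp_k=-g_k$, where
$B_0=B_0^T\succ0$ is given.

\begin{algorithm}[H]
\caption{A method with arbitrary steplengths for \eqref{eq:QP}.}\label{alg}
\begin{algorithmic}
\Statex $k\gets0$, \quad $x_0\gets$ initial point, \quad $g_0\gets Hx_0+c$
\Statex \textbf{While} $g_k\ne0$ \textbf{do}
\Statex\quad $p_k\gets$ nonzero search direction
\Statex\quad $\alpha_k\gets$ nonzero steplength returned by the linesearch
\Statex\quad $x_{k+1}\gets x_k+\alpha_kp_k$, \quad $g_{k+1}\gets Hx_{k+1}+c$, \quad $k\gets k+1$
\Statex \textbf{End}
\end{algorithmic}
\end{algorithm}

A method \emph{stores $m$ vectors} if at iteration $k$ it forms $m$ vectors, one of
which is $p_k$, as linear combinations of $B_0\inv g_k$ and the $m$ vectors formed
at iteration $k-1$. The latter are zero when $k=0$. The coefficients may be
arbitrary functions of $g_0,\dots,g_k$ and $\alpha_0,\dots,\alpha_{k-1}$. Thus the
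stored vectors are fixed before $\alpha_k$ is known. Scalars, the iterate and the
workspace of the linesearch are not counted, and we do not distinguish between
storing $y$ and $B_0y$. A method \emph{needs $N+1$ iterations} if $N$ is the first
index for which $x^*$ lies on the line $x_N+\mathbb{R}p_N$.

PCG stores one vector. We call a method \emph{memoryless} if it stores $p_k$ and
$B_0\inv g_k$. Examples are the memoryless BFGS method \cite{Sha}, any other single
Broyden class update of a multiple of $B_0$, and the two explicit members of the
class in \cite{EF} when only the latest gradient difference is kept.

\subsection{Background on quadratic problems}
Let $\hat x_k$, $\hat g_k$ and $p_k^{PCG}$ be the iterates, gradients and directions
of PCG with preconditioner $B_0$ and initial point $x_0$. Define
\[
\K_k=\spn\{(B_0\inv H)^iB_0\inv g_0:\ 0\le i<k\}.
\]
The change of variables $x\mapsto B_0^{1/2}x$ reduces everything below to the case
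$B_0=I$, which we assume in all proofs.

The following facts are standard, see \cite{HS,Saa}. The point $\hat x_k$ minimizes
$f$ over $x_0+\K_k$, so that $\hat g_k\perp\K_k$. We have $\dim\K_k=\min\{k,r\}$ and
$\hat x_r=x^*$. For $k<r$, the vectors in $\K_{k+1}$ that are $H$-conjugate to
$\K_k$ are the multiples of $p_k^{PCG}$. For $B_0=I$ and $k\le r$ it holds that
$\hat g_k=\ell_k(H)g_0/\ell_k(0)$, where $\ell_k$ is the monic Lanczos polynomial of
degree $k$. These polynomials are orthogonal under
$(A,C)\mapsto g_0^TA(H)C(H)g_0$. Their zeros lie between the extreme eigenvalues of
$H$, two consecutive ones are coprime, and $\ell_r$ is the minimal polynomial of
$g_0$.

The theorem of Ek and Forsgren can be stated as follows. Let $1\le k<r$, and let all
earlier steps be exact and parallel to those of PCG. Let $B_k=B_0+V_k+V_k^\rho$,
where $V_k$ is symmetric, $B_0+V_k\succeq0$ and
\begin{equation}\label{eq:EFrho}
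V_k^\rho=\sum_{i=0}^{k-1}\rho_i^{(k)}(g_{i+1}-g_i)(g_{i+1}-g_i)^T,\qquad\rho_i^{(k)}\ge0.
\end{equation}
If $\mathcal N(B_0+V_k)\cap\mathcal N(V_k^\rho)=\{0\}$, then $B_k\succ0$, and
$p_k=\delta_kp_k^{PCG}$ with $\delta_k\neq0$ if and only if
\begin{equation}\label{eq:EFcond}
V_kp_k^{PCG}=-\frac1{\delta_k}g_k-B_0p_k^{PCG}.
\end{equation}

\section{A conjugate gradient recurrence without linesearch}\label{sec:rec}
In this section we generate one point on each search line of PCG without visiting
the PCG iterates. Fix a scalar $\tau$ such that
\begin{equation}\label{eq:tau}
\tau\ne0,\qquad B_0-\tau H\succ0.
\end{equation}
Every negative $\tau$ qualifies, whereas a positive one amounts to an upper bound on
$H$. Let $v_0=x_0$ and $w_0=-\tau B_0\inv g_0$, and write $v_{k+1}=v_k+w_k$ and
$h_k=Hv_k+c$. For $k\ge1$, put $w_k=0$ if $h_k=0$, and otherwise
\begin{equation}\label{eq:rec}
\begin{aligned}
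\nu_k&=-\frac1\tau h_k^Tw_{k-1},&
\gamma_k&=\frac{\nu_k}{a_{k-1}\nu_{k-1}}\quad(\text{with }\gamma_1=0),\\
\frac1{a_k}&=\frac1\tau\Big(1-\frac{h_k^TB_0\inv h_k}{\nu_k}\Big)-\gamma_k,\qquad&
w_k&=a_k\big(\gamma_kw_{k-1}-B_0\inv h_k\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:rec}
Under \eqref{eq:tau}, the recurrence \eqref{eq:rec} is well defined, and
$v_{k+1}=x^*$ for $k\ge r$. For $0\le k<r$,
\begin{equation}\label{eq:line}
v_{k+1}=\hat x_k+\theta_k(\hat x_{k+1}-\hat x_k),\qquad\theta_k\ne0.
\end{equation}
If $\tau>0$, then $0<\theta_k<1$. If $\tau<0$, then $h_k^Tw_k<0$ for $1\le k\le r$.
\end{lemma}
\begin{proof}
Let $\langle y,z\rangle=y^T(I-\tau H)\inv z$. The matrix $H$ is self-adjoint and
positive definite in this inner product, and
\begin{equation}\label{eq:ip}
y^Tz=\langle y,z\rangle-\tau\langle y,Hz\rangle.
\end{equation}
Apply the method of conjugate gradients in this inner product to $Hx+c=0$, starting
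at $v_1$. With $q_1=-h_1$ it reads
\[
\nu_k=\langle h_k,h_k\rangle,\quad q_k=-h_k+\frac{\nu_k}{\nu_{k-1}}q_{k-1},\quad
a_k=\frac{\nu_k}{\langle q_k,Hq_k\rangle}>0,\quad w_k=a_kq_k.
\]
Since $h_1=(I-\tau H)g_0$, its Krylov spaces are $(I-\tau H)\K_k$. Hence $h_{r+1}$
is the first gradient to vanish.

We verify that these quantities satisfy \eqref{eq:rec}. The formula for $w_k$ is
immediate. Since $w_0=-\tau(I-\tau H)\inv h_1$, we have $h_1^Tw_0=-\tau\nu_1$. For
$k\ge2$, orthogonality and \eqref{eq:ip} give
\[
h_k^Tw_{k-1}=\langle h_k,w_{k-1}\rangle-\tau\langle h_k,h_k-h_{k-1}\rangle=-\tau\nu_k.
\]
Conjugacy of $q_k$ and $q_{k-1}$ gives
$\langle h_k,Hh_k\rangle=\nu_k(1/a_k+\gamma_k)$. By \eqref{eq:ip} the same quantity
equals $(\nu_k-h_k^Th_k)/\tau$, which is the formula for $a_k$. Moreover,
\[
h_k^Tw_k=\langle h_k,w_k\rangle-\tau\langle h_k,h_{k+1}-h_k\rangle=(\tau-a_k)\nu_k,
\]
which is negative if $\tau<0$.

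Orthogonality of $h_{k+1}$ to $(I-\tau H)\K_k$ in the weighted inner product means
that $h_{k+1}\perp\K_k$ in the Euclidean one. For $k<r$, the vector
$v_{k+1}-\hat x_k\in\K_{k+1}$ is therefore $H$-conjugate to $\K_k$, which gives
\eqref{eq:line} for some $\theta_k$. Now $h_{k+1}=R(H)g_0$, where $\deg R\le k+1$,
$R(0)=1$ and $R(1/\tau)=0$. With $R_i=\ell_i/\ell_i(0)$, the polynomial
$R-(1-\theta_k)R_k-\theta_kR_{k+1}$ has degree at most $r$ and is divisible by
$\lambda\ell_r$. It is thus zero, and
\[
(1-\theta_k)R_k(1/\tau)+\theta_kR_{k+1}(1/\tau)=0.
\]
By \eqref{eq:tau}, $1/\tau$ is negative or exceeds all eigenvalues of $H$. Hence
$R_k(1/\tau)\ne0$ and $\theta_k\ne0$. In the second case $R_k(1/\tau)$ and
$R_{k+1}(1/\tau)$ have opposite signs, so that $0<\theta_k<1$.
\end{proof}

Identity \eqref{eq:ip} is what replaces the linesearch, since it yields the
curvature along $h_k$ before any step along $h_k$ has been taken. For example, let
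$H=\operatorname{diag}(1,2,3)$, $B_0=I$, $g_0=(1,1,1)^T$ and $\tau=-1$. Then
$(a_1,a_2,a_3)=(9/20,50/81,3/5)$ and
\[
h_1=(2,3,4)^T,\quad h_2=\tfrac1{10}(11,3,-14)^T,\quad h_3=\tfrac4{15}(1,-2,1)^T,\quad h_4=0.
\]

\section{Arbitrary steplengths}\label{sec:arb}
We now return to Algorithm~\ref{alg}. The role that $p_k^{PCG}$ has under exact
linesearch is taken over by
\[
d_k=v_{k+1}-x_k.
\]
The first direction $p_0=-B_0\inv g_0$ equals $\delta_0d_0$ with $\delta_0=1/\tau$.
We establish the properties of $d_k$ and then describe the Hessian approximations
that generate it.

\begin{proposition}\label{prop:dir}
Let \eqref{eq:tau} hold, and let $k\ge1$ be an iteration of Algorithm~\ref{alg} with
$g_k\ne0$. Suppose that $p_i=\delta_id_i$ with $\delta_i\ne0$ for $i<k$. Then the
following hold, whatever the nonzero steplengths $\alpha_0,\dots,\alpha_{k-1}$.
\begin{enumerate}
\item[(a)] The vector $d_k$ is obtained from $g_k$ and the three vectors $p_{k-1}$,
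$g_{k-1}$, $w_{k-1}$ by \eqref{eq:rec} and
\begin{equation}\label{eq:three}
h_k=g_{k-1}+\frac{g_k-g_{k-1}}{\alpha_{k-1}\delta_{k-1}},\qquad
d_k=w_k+\Big(\frac1{\delta_{k-1}}-\alpha_{k-1}\Big)p_{k-1}.
\end{equation}
\item[(b)] If $k\ge r$, then $d_k=-H\inv g_k$. If $k<r$, then
$d_k\in\K_{k+1}\setminus\K_k$ and
\begin{equation}\label{eq:desc}
-g_k^Td_k=\|x_k-\hat x_k\|_H^2+\theta_k\|\hat x_{k+1}-\hat x_k\|_H^2.
\end{equation}
\item[(c)] We have $g_k^Td_k<0$ if $\tau>0$, if $k\ge r$, or if
$\alpha_{k-1}\delta_{k-1}=1$. In all cases, $g_k^Td_k=0$ for at most two values of
$\alpha_{k-1}$.
\item[(d)] If all earlier linesearches were exact, then $x_k=\hat x_k$ and $d_k$ is a
nonzero multiple of $p_k^{PCG}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from $v_k=x_{k-1}+d_{k-1}$ and
$x_k=x_{k-1}+\alpha_{k-1}\delta_{k-1}d_{k-1}$, as the gradient is affine.

For $k\ge r$, Lemma~\ref{lem:rec} gives $d_k=x^*-x_k$. Let $k<r$, and put
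$e=x_k-\hat x_k$ and $s=\hat x_{k+1}-\hat x_k$. By induction $e\in\K_k$, and
\eqref{eq:line} gives $d_k=\theta_ks-e\in\K_{k+1}\setminus\K_k$. We have
$g_k=\hat g_k+He$, $\hat g_k^Te=0$, $s^THe=0$ and $\hat g_k^Ts=-s^THs$. This proves
\eqref{eq:desc}.

If $\tau>0$, the right-hand side of \eqref{eq:desc} is positive. In general it is a
strictly convex quadratic function of $\alpha_{k-1}$. If
$\alpha_{k-1}\delta_{k-1}=1$, then $g_k^Td_k=h_k^Tw_k$, which is negative also for
$\tau<0$ by Lemma~\ref{lem:rec}. This proves (c). Finally, if $x_i=\hat x_i$, then
$d_i$ is parallel to $p_i^{PCG}$ by \eqref{eq:line}, and an exact step leads to
$\hat x_{i+1}$. Hence (d) follows by induction.
\end{proof}

The direction has a quasi-Newton interpretation. Let $B_0=I$, and let $M_k$ be the
full-memory symmetric rank-one approximation of $H\inv$ started from $\tau I$,
assuming that its updates are defined. Then $M_kHy=y$ for $y\in\K_k$
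\cite[Chapter~6]{NW}, and the range of $M_k-\tau I$ lies in $(I-\tau H)\K_k$. Thus
$x_k-M_kg_k=x_0-M_kg_0$ belongs to $v_1+(I-\tau H)\K_k$ and has a gradient
orthogonal to $\K_k$. These two properties determine $v_{k+1}$. Hence
$d_k=-M_kg_k$, and \eqref{eq:three} reproduces the full-memory direction from three
vectors.

\subsection{Limited-memory Hessian approximations}
Without exact linesearch, the gradient differences in \eqref{eq:EFrho} are not
orthogonal to $d_k$. A correction along $g_k$ restores the orthogonality.

\begin{theorem}\label{thm:main}
Let the assumptions of Proposition~\ref{prop:dir} hold, and let $g_k^Td_k\ne0$. Let
$p_k$ solve $B_kp_k=-g_k$ with $B_k=B_0+V_k+V_k^\rho$, where $V_k$ is symmetric,
$B_0+V_k\succeq0$ and
\begin{equation}\label{eq:rho}
V_k^\rho=\sum_{i=0}^{k-1}\rho_i^{(k)}\tilde y_i\tilde y_i^T,\qquad
\tilde y_i=g_{i+1}-g_i+\frac{\alpha_ig_k^Tp_i}{g_k^Td_k}\,g_k,\qquad\rho_i^{(k)}\ge0.
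\end{equation}
If $\mathcal N(B_0+V_k)\cap\mathcal N(V_k^\rho)=\{0\}$, then $B_k\succ0$, and
$p_k=\delta_kd_k$ with $\delta_k\ne0$ if and only if
\begin{equation}\label{eq:cond}
V_kd_k=-\frac1{\delta_k}g_k-B_0d_k.
\end{equation}
In that case the steplength $1/\delta_k$ gives $x_{k+1}=x^*$ if $k\ge r$, and it
gives $f(x_{k+1})<f(\hat x_k)$ if $k<r$ and $\tau>0$.

In particular, $B_0+V_k\succ0$ and \eqref{eq:cond} hold for
\begin{equation}\label{eq:ex}
V_k=-B_0S(S^TB_0S)\inv S^TB_0+Y(S^TY)\inv Y^T
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $S=d_k$ and $Y=-g_k/\delta_k$, where $\delta_kg_k^Td_k<0$.
\item[(ii)] $\tau>0$, $k<r$ and $\delta_k=1$, and for some
$\mathcal I\subseteq\{0,\dots,k-1\}$ the columns of $S$ are $\alpha_ip_i$,
$i\in\mathcal I$, and $d_k$, while those of $Y$ are $g_{i+1}-g_i$, $i\in\mathcal I$,
and $-g_k$. Here $B_0+V_k$ also satisfies the secant condition for every
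$i\in\mathcal I$.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $B_k$ is a sum of two positive semidefinite matrices without a common
null vector, so $B_k\succ0$. For $i<k$ we have $p_i\in\K_k$, and $h_{k+1}\perp\K_k$
by Lemma~\ref{lem:rec}. Therefore
\begin{equation}\label{eq:sym}
(g_{i+1}-g_i)^Td_k=\alpha_ip_i^T(h_{k+1}-g_k)=-\alpha_ig_k^Tp_i.
\end{equation}
It follows that $\tilde y_i^Td_k=0$ and $B_kd_k=(B_0+V_k)d_k$, which gives
\eqref{eq:cond}. The steplength $1/\delta_k$ leads to $v_{k+1}$. This point is $x^*$
if $k\ge r$, and it lies strictly between $\hat x_k$ and $\hat x_{k+1}$ if $k<r$ and
$\tau>0$.

For \eqref{eq:ex} it suffices to show that $S$ has full column rank and that $S^TY$
is symmetric positive definite. Indeed, $(B_0+V_k)S=Y$ then holds. Moreover, $B_0$
plus the first term of \eqref{eq:ex} is positive semidefinite with the range of $S$
as its nullspace, and the second term is positive semidefinite and positive
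definite on that range.

Case (i) is immediate. In case (ii), the rank is full by
Proposition~\ref{prop:dir}(b), and $S^TY$ is symmetric by \eqref{eq:sym}. Write
$S\xi=y+\beta d_k$ with $y\in\K_k$, and let $e=x_k-\hat x_k$. Since $g_k^Ty=e^THy$,
\eqref{eq:desc} gives
\[
\xi^TS^TY\xi=y^THy-2\beta g_k^Ty-\beta^2g_k^Td_k
=\|y-\beta e\|_H^2+\beta^2\theta_k\|\hat x_{k+1}-\hat x_k\|_H^2,
\]
which is positive for $\xi\ne0$.
\end{proof}

Under exact linesearch, $g_k^Tp_i=0$ for $i<k$ and $d_k$ is a nonzero multiple of
$p_k^{PCG}$, so that $g_k^Td_k\ne0$. Then \eqref{eq:rho} becomes \eqref{eq:EFrho},
and \eqref{eq:cond} becomes \eqref{eq:EFcond} after a rescaling of $\delta_k$. Since
$\tau=-1$ is always allowed, Theorem~\ref{thm:main} contains the characterization
in \cite{EF} for every $H$ and $B_0$.

\subsection{Storage and complexity}
The solution of $B_kp_k=-g_k$ is available from \eqref{eq:rec} and
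\eqref{eq:three}. Besides the gradient, an iteration costs one solve with $B_0$ and
$O(n)$ operations. The stored quantities are $p_k$, $g_k$, $w_k$ and a fixed number
of scalars. They also suffice to represent $B_k$ in case (i), and in case (ii) with
$\mathcal I=\{k-1\}$, if $\rho_i^{(k)}=0$ for $i<k-1$. If the method may prescribe
$\alpha_k=1/\delta_k$ for all $k$, then $h_k=g_k$ and $d_k=w_k$, and $p_k$ alone is
enough.

\section{Methods with fewer than three vectors}\label{sec:low}
In this section we show that the storage in Section~\ref{sec:arb} cannot be reduced.
Throughout, $B_0=I$ and $r\ge3$. A \emph{steplength rule} assigns to each search line
a nonempty open interval of acceptable steplengths. The interval may depend on the
past and on the objective along that line. For descent directions, the Wolfe
conditions provide such a rule, and so does any positive tolerance around the exact
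step. Table~\ref{tab} summarizes the results.

\begin{table}[H]
\centering\footnotesize
\caption{Worst-case number of iterations needed by the best method of each type.
The upper bounds for two vectors assume $H\prec B_0$.}\label{tab}
\begin{tabular}{l|c|c}
Stored vectors & Lower bound & Upper bound\\ \hline
one & $\infty$ & \\
two & $r+\lfloor(r+1)/6\rfloor$ & $\lfloor3r/2\rfloor$\\
two, memory cleared at restarts & $\lfloor3r/2\rfloor-1$ & $\lfloor3r/2\rfloor$\\
three or more & $r+1$ & $r+1$
\end{tabular}
\end{table}

\subsection{Generic runs}\label{sec:gen}
Fix a method, a steplength rule, a problem \eqref{eq:QP} and $x_0$. As is customary
for such lower bounds \cite{Nem}, we alter the problem where the method has not yet
looked. Let $q\in\K_r$ be a unit vector orthogonal to $\K_{r-1}$, and for $t\ge0$ let
\[
f_t(x)=f(x)+\frac t2\big(q^T(x-x_0)\big)^2,\qquad H_t=H+tqq^T.
\]
This adds $t$ to the last diagonal element of the Lanczos matrix. The minimal
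polynomial of $g_0$ with respect to $H_t$ is therefore
\[
\chi_t=\ell_r-t\ell_{r-1},
\]
and PCG still takes $r$ iterations. On $x_0+\K_{r-1}$, the values and gradients of
$f_t$ do not depend on $t$. This set contains the search lines of iterations
$0,\dots,r-2$, so $t$ may be chosen after the vectors of iteration $r-1$ have been
formed.

We describe the run for two stored vectors $p_k$ and $u_k$; other numbers are
handled in the same way. Define polynomials by $E_0=1$, $P_{-1}=U_{-1}=0$ and
\[
P_k,U_k\in\spn\{P_{k-1},U_{k-1},\lambda E_k\},\qquad E_{k+1}=E_k+\alpha_kP_k,
\]
with the coefficients that the method uses to form $p_k$ and $u_k$. Then
$g_k=E_k(H_t)g_0$, $H_tp_k=P_k(H_t)g_0$ and $H_tu_k=U_k(H_t)g_0$. Moreover
$P_k\neq0$, $E_k(0)=1$ and $P_k(0)=U_k(0)=0$.

Let $\F_k$ be the countable field generated by the coefficients of $\ell_r$,
$\ell_{r-1}$ and $E_i,P_i,U_i$, $i\le k$. We call the run \emph{generic} if
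$\alpha_k$ is transcendental over $\F_k$ for $k\le r-2$, if $t$ is transcendental
over $\F_{r-1}$, and if $\alpha_k$ is transcendental over $\F_k(t)$ for $k\ge r-1$.
Each of these choices excludes only countably many numbers. Hence \emph{every
steplength rule admits a generic run, with $t>0$ arbitrarily small}. The lower
bounds below thus hold arbitrarily close to any given problem.

Since $\alpha_k\in\F_{k+1}$, every $\alpha_k$ in a generic run is transcendental over
$\F_k(t)$. A polynomial identity over this field that holds at $\alpha=\alpha_k$
therefore holds for all $\alpha$. In particular,
$\deg E_{k+1}=\max\{\deg E_k,\deg P_k\}$, and by induction
\begin{equation}\label{eq:basic}
\begin{gathered}
\deg E_k\le k,\qquad \deg P_k,\ \deg U_k\le\deg E_k+1,\\
E_k\text{ has simple zeros and is coprime to }\chi_t.
\end{gathered}
\end{equation}
For the second line, note that $E_k+\alpha P_k$ has both properties for small
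$\alpha\ne0$, because at most one new zero enters from infinity. Its discriminant and
its resultant with $\chi_t$ are thus nonzero at $\alpha_k$.

If $x_N+\beta p_N$ minimizes $f_t$, then $E_N+\beta P_N$ annihilates $g_0$ and has the
value one at the origin. Hence
\begin{equation}\label{eq:term}
E_N+\beta P_N=D\chi_t,\qquad D\ne0,
\end{equation}
which implies $N\ge r-1$.

\begin{proposition}\label{prop:one}
In a generic run, every method needs at least $r+1$ iterations, and no search line of
a method that stores one vector contains the minimizer.
\end{proposition}
\begin{proof}
Suppose that \eqref{eq:term} holds with $N=r-1$. Then $\chi_t\in\spn\{E_N,P_N\}$. This
space is defined over $\F_{r-1}$, so it equals $\spn\{\ell_r,\ell_{r-1}\}$. Thus
$E_{r-1}=\ell_{r-1}/\ell_{r-1}(0)$, which gives the contradiction
$\alpha_{r-2}\in\F_{r-2}$.

Let one vector be stored, and let $N$ be the first index satisfying
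\eqref{eq:term}. Write $P_N=b_1\lambda E_N+b_0P_{N-1}$. By the choice of $N$,
$\beta b_1\ne0$. Modulo $\chi_t$, the polynomial
$\lambda(E_{N-1}+\alpha_{N-1}P_{N-1})$ therefore lies in
$\mathcal L=\spn\{E_{N-1},P_{N-1}\}$. As $\alpha_{N-1}$ is transcendental, so do
$\lambda E_{N-1}$ and $\lambda P_{N-1}$. Hence $\mathcal L$ is an ideal modulo
$\chi_t$ that contains the unit $E_{N-1}$. Its dimension is then $r\ge3$, which is
impossible.
\end{proof}

\subsection{Two stored vectors}
The next proof compares each step with a step of length zero, which makes no
progress. The comparison fails only if the stored polynomials satisfy an identity of
low degree, and then they carry too little information to reach $\chi_t$.

\begin{theorem}\label{thm:two}
In a generic run, every method that stores two vectors needs at least
$r+\lfloor(r+1)/6\rfloor$ iterations.
\end{theorem}
\begin{proof}
We may assume $r\ge5$. Let $j=\lfloor(r-5)/6\rfloor$ and
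\[
\mathcal M_k^i=\{AE_k+CP_{k-1}+GU_{k-1}:\ \deg A\le i+1,\ \deg C,\deg G\le i\}.
\]
By induction, $E_N,P_N,U_N\in\mathcal M_{r-1}^{N-r+1}$ for $N\ge r-1$. In view of
\eqref{eq:term}, the bound $N\ge r+j$ of the theorem follows from the case $k=r-1$
of statement (b) below. We prove for $k=0,\dots,r-1$:
\begin{enumerate}
\item[(a)] If $F_1\ell_r+F_2\ell_{r-1}=F_3E_k$ with $\deg F_1,\deg F_2\le3j+1$ and
$\deg F_3\le3j+2$, then $F_1=F_2=F_3=0$.
\item[(b)] The space $\mathcal M_k^j$ contains no nonzero multiple of $\chi_t$.
\end{enumerate}
For $k=0$, (a) is Lemma~\ref{lem:lan}, and (b) holds since $j+1<r$. Statement (a)
asserts the injectivity of a linear map. With $E_k+\alpha P_k$ in place of $E_k$, this
map is injective at $\alpha=0$, hence at $\alpha_k$. Thus (a) holds for all $k$.

Assume (b) for some $k\le r-2$. On triples with $\deg A\le j+1$ and
$\deg C,\deg G\le j$, define
\[
T_\alpha(A,C,G)=A(E_k+\alpha P_k)+CP_k+GU_k.
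\]
The range of $T_0$ lies in $\mathcal M_k^j$, and that of $T_{\alpha_k}$ is
$\mathcal M_{k+1}^j$. If $T_0$ is injective, it is injective modulo $\chi_t$ by (b).
The same is then true of $T_{\alpha_k}$, and (b) holds for $k+1$.

Otherwise, take a nonzero null vector of $T_0$ and substitute
$E_k=E_{k+1}-\alpha_kP_k$. This gives
\[
A_0E_{k+1}+C_0P_k+G_0U_k=0,\qquad(C_0,G_0)\ne0,
\]
with $A_0,C_0,G_0$ of degree at most $j+1$. Suppose that (b) fails for $k+1$. It then
fails for both $t_1=t$ and $t_2=t+1$, since both are transcendental over $\F_{r-1}$.
So
\[
T_{\alpha_k}(A_i,C_i,G_i)=D_i\chi_{t_i},\qquad D_i\ne0,\qquad i=1,2,
\]
where $\deg D_i\le j$ by \eqref{eq:basic}. Consider the equations
$\sum_{i=0}^2M_iC_i=\sum_{i=0}^2M_iG_i=0$ for polynomials with $\deg M_0\le2j$ and
$\deg M_1,\deg M_2\le2j+1$. There are $6j+5$ unknowns and at most $6j+4$ equations, so
a nonzero solution exists. It has $(M_1,M_2)\ne0$ because $(C_0,G_0)\ne0$. But then
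\[
M_1D_1\chi_{t_1}+M_2D_2\chi_{t_2}=(M_0A_0+M_1A_1+M_2A_2)E_{k+1}
\]
contradicts (a).
\end{proof}

Together with Proposition~\ref{prop:dir}, this shows that three is the least number
of stored vectors with which $r+o(r)$ iterations can be guaranteed.

\subsection{The sharp bound}
A two-vector method \emph{clears its memory at restarts} if $u_k$ is a multiple of
$g_k$ whenever $p_k$ is. Every memoryless method does so, as does every two-vector
method that takes no steepest-descent step after the first.

\begin{theorem}\label{thm:sharp}
In a generic run, every two-vector method that clears its memory at restarts needs
at least $\lfloor3r/2\rfloor-1$ iterations.
\end{theorem}
\begin{proof}
Let $X_k$ be the complex span of $E_k$, $\lambda E_k$, $P_{k-1}$ and $U_{k-1}$. Call
step $k$ \emph{regular} if $\lambda E_k,P_k,U_k$ are linearly independent. Together
with $E_k$ they then form a basis of $X_k$. Otherwise call the step \emph{singular}.
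In a singular step, the assumption on restarts lets us take
$U_k\in\spn\{P_k,\lambda E_k\}$. We replace $U_k$ by $\lambda E_k$, which can only
enlarge the span available at the next step. Then
\begin{equation}\label{eq:sing}
X_{k+1}=\spn\{E_{k+1},\lambda E_{k+1},P_k,\lambda P_k\}.
\end{equation}
A complex zero of $E_k$ is \emph{active} if it is not a common zero of $X_k$. Let
$n_k$ be the number of active zeros. Inactive zeros remain inactive zeros, so
$n_{k+1}\le n_k+1$.

\emph{Step 1: the ratios $(P_{k-1}:U_{k-1})$ at the active zeros of $E_k$ are
distinct.} This is void for $k=0$; assume it for $k$. If step $k$ is singular and $y$
is an active zero of $E_{k+1}$, then $P_k(y)\ne0$ and $U_k(y)/P_k(y)=-\alpha_ky$. These
values are distinct.

Let step $k$ be regular. By \eqref{eq:basic}, $4=\dim X_k\le n_k+2$, so $n_k\ge2$.
Consider the map $\varphi=(E_k:P_k:U_k)$ from the projective line to the projective
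plane, with common factors removed. Its first coordinate vanishes only at the active
zeros of $E_k$ and possibly at infinity. The active zeros are simple and have distinct
images. At least one of them is thus the only preimage of its image, and $\varphi$ is
unramified there. By L\"uroth's theorem, $\varphi$ is a rational function followed by a
birational map onto the image, and this rational function must have degree one. Hence
only finitely many points have several preimages under $\varphi$, and they are algebraic
over $\F_k$.

The active zeros of $E_{k+1}$ are mapped to the line $\xi_0+\alpha_k\xi_1=0$. The only
point of this line that is algebraic over $\F_k$ is $(0:0:1)$. Those mapped to it are
active zeros of $E_k$, so there is at most one. The active zeros of $E_{k+1}$ therefore
have distinct images, and thus distinct ratios $(P_k:U_k)$.

\emph{Step 2: relations.} Let $N$ satisfy \eqref{eq:term} and put $J=N-r+1$. The theorem
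states that $2J\ge r-3$, so assume that $2J+4\le r$. A \emph{relation of order $j$ at
$k$} is an identity
\begin{equation}\label{eq:rel}
AE_k+CW=D\chi_t,\qquad W\in X_k,\quad D\ne0,\quad\deg A\le j+1,\quad\deg C\le j.
\end{equation}
It is \emph{fixed} if $k\le r-1$ and the coefficients of $W$ are algebraic over
$\F_{r-1}$. Dividing \eqref{eq:rel} by the factor of $E_k$ that holds the inactive zeros,
which is coprime to $\chi_t$, shows that
\begin{equation}\label{eq:nk}
n_k+j+1\ge r.
\end{equation}
A component of $W$ in $\spn\{E_k,\lambda E_k\}$ can be absorbed in $A$. For $j\le J$
the rest of $W$ is nonzero, since $E_k$ is coprime to $\chi_t$ and $j+1<r$. Identity
\eqref{eq:term} is a relation of order zero at $N$, and we trace it backwards. In
Steps 3 and 4, a relation of order $j\le J$ at $k+1$ is given.

\emph{Step 3: if step $k$ is regular, there is a relation of order $j$ at $k$, which
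is fixed if the given one is.} Consider the pairs $(\alpha,(\beta_1:\beta_2))$ for which
\begin{equation}\label{eq:closed}
\chi_t\ \text{ divides }\ A(E_k+\alpha P_k)+C(\beta_1P_k+\beta_2U_k)
\end{equation}
for some $(A,C)\ne0$ with $\deg A\le j+1$ and $\deg C\le j$. They form an algebraic
set, given by the vanishing of minors over $\F_k(t)$. Since $(\beta_1:\beta_2)$ ranges
over the complex projective line, the projection of this set on $\alpha$ is also
algebraic over $\F_k(t)$. It contains $\alpha_k$, and hence $0$.

If the given relation is fixed, the minors vanish at the given point identically in
$t$. We then apply the same argument to the set on which they vanish for all $t$. This
set is defined over $\F_k$, so the point above $\alpha=0$ may be chosen algebraic over
$\F_k$.

In both cases $\chi_t$ divides $AE_k+CW$ for some $(A,C)\ne0$ and
$W=\beta_1P_k+\beta_2U_k\ne0$. By Step 1, $W$ vanishes at no more than one active zero
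of $E_k$. If $AE_k+CW=0$, then $C\ne0$, and by \eqref{eq:nk} its number of zeros is at
least
\[
n_k-1\ge n_{k+1}-2\ge r-j-3>j.
\]
This is impossible, so we have a relation.

\emph{Step 4: if step $k$ is singular, there is a relation at $k$ with $W=P_k$, of order
$j+1$ in general and of order $j$ if the given one is fixed.} By \eqref{eq:sing}, the
given relation may be written $AE_{k+1}+C(b_1\lambda+b_0)P_k=D\chi_t$. Hence
\begin{equation}\label{eq:back}
AE_k+GP_k=D\chi_t,\qquad G=\alpha_kA+(b_1\lambda+b_0)C,
\end{equation}
with $\deg A,\deg G\le j+1$. This proves the first claim.

Let the given relation be fixed, so that $b_0,b_1$ may be taken algebraic over
$\F_{r-1}$. The first equation in \eqref{eq:back} is a linear system over $\F_k(t)$. It
therefore has a solution $(A_0,G_0,D_0)$ with $D_0\ne0$ and $A_0,G_0\in\F_k[t,\lambda]$
of degree at most $j+1$. The polynomial $\chi_t$ is irreducible over $\F_k(t)$, since
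$\ell_r$ and $\ell_{r-1}$ are coprime. We may thus remove common factors and take
$A_0,G_0$ coprime. Eliminating $P_k$ shows that $\chi_t$ divides $AG_0-A_0G$, whose
degree is at most $2j+2<r$. So $(A,G)$ is a polynomial multiple of $(A_0,G_0)$. If $A_0$
and $G_0$ have degree at most $j$, we are done.

Otherwise the multiple is constant, and $G_0-\alpha_kA_0$ is proportional to
$(b_1\lambda+b_0)C$. If $b_1=0$, the coefficient of $\lambda^{j+1}$ gives
$\alpha_k\in\F_k(t)$, a contradiction. If $b_1\ne0$, then $G_0-\alpha_kA_0$ vanishes at
$\pi=-b_0/b_1$. It does so identically in $t$, because $\pi$ and $\alpha_k$ are algebraic
over $\F_{r-1}$. Hence $\pi$ is a zero of
\[
\Omega=A_0\,\partial_tG_0-G_0\,\partial_tA_0.
\]
If $\Omega$ were zero, the coprime polynomials $A_0$ and $G_0$ would be independent of
$t$, and $A_0E_k+G_0P_k$ could not be a nonzero multiple of $\chi_t$. So $\pi$ is
algebraic over $\F_k(t)$. Since $A_0$ and $G_0$ do not both vanish at $\pi$, the same
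holds for $\alpha_k=G_0(\pi)/A_0(\pi)$. This is again a contradiction.

\emph{Step 5: conclusion.} Apply Steps 3 and 4 for $k=N-1,\dots,0$. If $N=r-1$, the
relation is fixed from the start and its order remains zero. If $N\ge r$, it is fixed
once a singular step with $k\le r-1$ has been passed. Its order can then increase only
at that step and at the steps $r\le k<N$, each time by one. In both cases the order
never exceeds $J$. At $k=0$ we have $n_0=0$, and \eqref{eq:nk} gives $J+1\ge r$. This
contradicts $2J+4\le r$.
\end{proof}

The bound is attained to within one iteration, already by a memoryless method. The
proof uses interlacing pairs of polynomials, which are defined in the Appendix.

\begin{theorem}\label{thm:upper}
There is a memoryless method which, for every problem with $H\prec B_0$ and all
nonzero steplengths, needs at most $\lfloor3r/2\rfloor$ iterations.
\end{theorem}
\begin{proof}
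We use the polynomials of Section~\ref{sec:gen} with $t=0$. The eigenvalues of $H$
lie in $(0,1)$.

For $k\le r-1$ we maintain that $\deg E_k=k$, that $(E_k,P_k)$ is interlacing of order
$k+1$, and that some $F\in\spn\{E_k,P_k\}$ has no zero in $[0,1]$. This holds for
$p_0=-g_0$ with $F=1$. After step $k$, the pair $(E_{k+1},P_k)$ is interlacing, both
members have degree $k+1$, and $F=\beta_1E_{k+1}+\beta_2P_k$. Put
$p_{k+1}=p_k+\varepsilon g_{k+1}$, which adds $\varepsilon\lambda$ to the ratio
$P_k/E_{k+1}$. By \eqref{eq:pf}, one sign of $\varepsilon$ makes $(E_{k+1},P_{k+1})$
interlacing of order $k+2$. If $|\varepsilon|$ is small enough,
$\beta_1E_{k+1}+\beta_2P_{k+1}$ has no zero in $[0,1]$.

The gradient $g_r$ is the first to depend linearly on its predecessors. At that point
the method knows $r$ and $\ell_r$. Apply Lemma~\ref{lem:int} to $(F,P_{r-1})$ and the
zeros of $\ell_r$, and let $z=F(H)\bar F(H)\inv g_0$. Then $F(H)g_0=\bar F(H)z$ and
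$P_{r-1}(H)g_0=\bar P(H)z$. Since $\spn\{F,P_{r-1}\}=\spn\{E_{r-1},P_{r-1}\}$, we obtain
for $k=r-1$
\begin{equation}\label{eq:ghost}
g_k=Q(H)z,\qquad Hp_k=P(H)z,\qquad P(0)\ne0,
\end{equation}
where $(Q,P)$ is interlacing of order $\lfloor r/2\rfloor$.

We show that each further iteration lowers the order by one. After step $k$, replace
$Q$ by $Q+\alpha_kP$, so that $g_{k+1}=Q(H)z$, and expand $P/Q$ as in \eqref{eq:pf}. If
$\sigma\ne0$, put $p_{k+1}=p_k-\sigma g_{k+1}$. Then \eqref{eq:ghost} holds with the
pair $(Q,P-\sigma\lambda Q)$, whose order is one lower. If $\sigma=0$, let $\pi_1$ be the
smallest pole and put
\[
p_{k+1}=\frac{g_{k+1}-g_k}{\alpha_k}-\pi_1p_k-\kappa g_{k+1}.
\]
Then \eqref{eq:ghost} holds with $z_+=(H-\pi_1I)z$, $Q_+=Q/(\lambda-\pi_1)$ and
$P_+=P-\kappa\lambda Q_+$. Moreover,
\[
\frac{P_+}{Q_+}=-\kappa\pi_1-\sum_i\mu_i+\sum_{i>1}\frac{\mu_i(\pi_i-\pi_1)}{\pi_i-\lambda},
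\]
so the new pair is interlacing, again of order one lower. In both cases the value
$P(0)$ is unchanged.

The directions are nonzero. Indeed, $Hp_k$ is obtained by applying a nonzero polynomial
of degree at most $\lfloor r/2\rfloor$ to the initial $z$, whose minimal polynomial is
$\ell_r$. At $k=r-1+\lfloor r/2\rfloor$ both $Q$ and $P$ are nonzero constants, so $p_k$
is parallel to $H\inv g_k$.
\end{proof}

Theorem~\ref{thm:upper} shows that the latest secant pair is enough for finite
termination with arbitrary steplengths, and Theorem~\ref{thm:sharp} shows that this
costs about $r/2$ additional iterations. The method in the proof keeps $O(r)$ scalars
and computes zeros of polynomials. Its only purpose is to establish sharpness.

\section{Conclusion}\label{sec:conc}
We have extended the limited-memory class of Ek and Forsgren from exact linesearch to
arbitrary nonzero steplengths. The extended class needs $r+1$ iterations with three
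stored vectors. In the storage model of Section~\ref{sec:BG}, no amount of storage
guarantees fewer iterations, and any smaller storage costs at least a fixed fraction
of $r$ additional ones. For two-vector methods that clear their memory at restarts,
the optimal number of iterations on problems with $H\prec B_0$ is
$\lfloor3r/2\rfloor$ or one less.

Three questions remain open. For two-vector methods that keep an old vector through a
steepest-descent step, we have only placed the optimal factor between $7/6$ and $3/2$.
We do not know whether three vectors suffice for positive definite approximations at
every steplength when no upper bound on $H$ is available. Finally, we have not studied
the behavior of \eqref{eq:rec} in finite precision.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}
The first lemma starts the induction in Theorem~\ref{thm:two}.

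\begin{lemma}\label{lem:lan}
Let $6j+5\le r$. If $F_1\ell_r+F_2\ell_{r-1}=F_3$ with $\deg F_2\le3j+1$ and
$\deg F_3\le3j+2$, then $F_1=F_2=F_3=0$.
\end{lemma}
\begin{proof}
Suppose that $F_2\ne0$ has degree $e$, and pair both sides with $\ell_{r-1-e}$ under the
form of Section~\ref{sec:BG}. The term with $\ell_r$ vanishes since $\ell_r(H)g_0=0$.
The term with $\ell_{r-1}$ is nonzero since $F_2\ell_{r-1-e}$ has degree exactly $r-1$.
The right-hand side vanishes since $r-1-e\ge3j+3>\deg F_3$. Hence $F_2=0$, and
$\deg F_3<r$ then gives $F_1=F_3=0$.
\end{proof}

A pair $(Q,P)$ of coprime real polynomials is \emph{interlacing of order} $e\ge1$ if
$\max\{\deg Q,\deg P\}=e$ and no nontrivial real linear combination of $Q$ and $P$ has a
nonreal zero. This property depends only on $\spn\{Q,P\}$. It is classical
\cite[Chapter~VII]{Lev} that it holds if and only if
\begin{equation}\label{eq:pf}
\frac PQ=\sigma\lambda+\kappa+\sum_i\frac{\mu_i}{\pi_i-\lambda},
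\end{equation}
where all parameters are real, the $\pi_i$ are distinct, the $\mu_i$ are nonzero and of
one sign, and $\sigma$ is zero or of that sign. Two nonzero constants form an interlacing
pair of order zero.

The second lemma halves the order of such a pair. Its proof is the classical
construction of rational interpolants by Gauss quadrature.

\begin{lemma}\label{lem:int}
Let $(F,P)$ be interlacing of order $r\ge2$, where $P(0)=0$ and $F$ has no zero in
$[0,1]$. Given $r$ distinct points in $(0,1)$, there is an interlacing pair
$(\bar F,\bar P)$ of order $\lfloor r/2\rfloor$ such that $\bar F$ has no zero in
$[0,1]$, $\bar P(0)\ne0$, and $\bar P/\bar F=P/F$ at the given points.
\end{lemma}
\begin{proof}
In the variable $\zeta=1/\lambda$, the ratio $P/F$ vanishes at infinity and has no pole
in $[1,\infty)$. By \eqref{eq:pf}, after a change of sign if needed,
\[
\frac PF=\sum_{i=1}^r\frac{\mu_i}{\zeta-\zeta_i},\qquad\mu_i>0,\quad\zeta_i<1.
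\]
Let $j=\lfloor r/2\rfloor$. Choose distinct $\eta_0,\dots,\eta_{2j}>1$ that include the
reciprocals of the given points, and let $\omega(\zeta)=\prod_s(\eta_s-\zeta)$. Consider
the positive measure with masses $\mu_i/\omega(\zeta_i)$ at $\zeta_i$. Its $j$-point Gauss
rule has nodes $\bar\zeta_i<1$ and positive weights, which we write as
$\bar\mu_i/\omega(\bar\zeta_i)$. The rule has the same error $\bar\kappa$ for all monic
polynomials of degree $2j$, and $\bar\kappa>0$ since $j<r$. Applying it to
$\omega(\zeta)/(\eta_s-\zeta)$ gives
\[
\sum_{i=1}^r\frac{\mu_i}{\eta_s-\zeta_i}
=\bar\kappa+\sum_{i=1}^j\frac{\bar\mu_i}{\eta_s-\bar\zeta_i},\qquad s=0,\dots,2j.
\]
The required pair is defined by $\bar F=\prod_i(1-\bar\zeta_i\lambda)$ and
$\bar P/\bar F=\bar\kappa+\sum_i\bar\mu_i\lambda/(1-\bar\zeta_i\lambda)$.
\end{proof}

\end{document}
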